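# Bandit Principal Component Analysis on a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit PCA has regret of order $\sqrt{dT}$ when the loss matrices are diagonal, and of order $d^{3/2}\sqrt T$ when they are unrestricted. We ask which sparsity patterns account for the difference. Suppose that the off-diagonal entries of the losses are confined to the edges of a known graph $G$. Let $\Phi(G)$ be the sum, over all pairs of vertices, of the number of internally disjoint paths joining them. We give an algorithm with regret $\widetilde O(\sqrt{\Phi(G)T})$ on every graph. For adaptive adversaries and $T\ge d^9$, we match this bound up to logarithms whenever a constant fraction of the vertices in each component have degree other than two. Some such condition is needed, because a second algorithm has regret $\widetilde O(\sqrt{dT})$ on tridiagonal losses. Thus bandwidth one is as easy as a multi-armed bandit up to logarithms, while every bandwidth $b\ge2$ costs $\widetilde\Theta(d\sqrt{bT})$.

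## 1. Introduction

Suppose that we want to keep a system of $d$ coupled modes in a state of low energy. In each round we prepare a unit vector $w_t$ and read off one number, its energy $w_t^\top L_tw_t$. The couplings in $L_t$ are unknown and keep changing. We usually do know which modes *can* be coupled, since they sit on a chain, a lattice or some other network.

Without the network, this is the *bandit PCA* problem of Kotłowski and Neu (2019). They proved that it is strictly harder than the $d$-armed bandit, although the two problems are equally hard under full information. The extra difficulty comes from the off-diagonal entries. Our question is: **which patterns of off-diagonal entries make the problem hard?**

A natural guess is that their number is what matters. Losses supported on a graph with edge set $E$ form a space of dimension $d+|E|$. Exponential weights over a net of the sphere (Bubeck et al., 2012) therefore gives the *generic bound* $\widetilde O(\sqrt{d(d+|E|)T})$, at exponential computational cost.

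We show that the answer is governed by vertex connectivity instead. Let $\kappa(u,v)$ be the largest number of internally vertex-disjoint $u$–$v$ paths in $G$. An edge counts as a path, and $\kappa(v,v)=1$. Define
$$\Phi(G)=\sum_{u=1}^d\sum_{v=1}^d\kappa(u,v).$$
Our main result is that the minimax regret at long horizons is $\widetilde\Theta(\sqrt{\Phi(G)T})$, unless some component consists almost entirely of vertices of degree two. The upper bound holds for all graphs and horizons. Since $\Phi(G)\le d(1+2|E|)$, it is never worse than the generic bound apart from logarithms, and it can be polynomially better.

The exception is real. A path has $\Phi=d^2$, yet we show that its regret is $\widetilde\Theta(\sqrt{dT})$. The table lists some consequences for $T\ge d^9$, with logarithms omitted.

| Pattern of the losses | Generic upper bound | Minimax regret |
|---|---|---|
| tridiagonal | $d\sqrt T$ | $\sqrt{dT}$ |
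| pentadiagonal, binary tree, square grid | $d\sqrt T$ | $d\sqrt T$ |
| bandwidth $b\ge2$ | $d\sqrt{bT}$ | $d\sqrt{bT}$ |
| chain of dense $b\times b$ blocks, $b\ge4$, with overlaps of size $s\le b/2$ | $d\sqrt{bT}$ | $(b\sqrt d+d\sqrt s)\sqrt T$ |

Our algorithms use mirror descent over density matrices. The general one arranges the graph into a hierarchy of highly connected clusters and gives each cluster its own log-determinant barrier. Its main ingredient is a decomposition of the loss, depending on the current iterate, into one term per cluster. Each term lies in a space of small dimension and can be measured at no cost in expected loss. The algorithm for paths instead probes the loss at many scales, in a metric determined by the iterate.

### 1.1 Related work

Kotłowski and Neu (2019) introduced bandit PCA and its log-determinant algorithm. They proved an upper bound of $\widetilde O(d^{3/2}\sqrt T)$ and a lower bound of $\widetilde\Omega(d\sqrt T)$. Blanchard, Ostrovskii and Saha (2026) closed the gap by showing that gains of rank $r$ have minimax regret $\widetilde\Theta(r\sqrt{dT})$. These are the closest works to ours. Their results do not distinguish between our patterns, all of which contain matrices of full rank. When $G$ is a star, our game resembles a linear bandit on an off-center ball, for which Shamir (2015) proved a lower bound of order $d\sqrt T$. Graph parameters also govern learning with feedback graphs (Alon et al., 2015), but there the graph describes extra observations. Our learner always sees a single number.

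Our upper bounds use barrier-based exploration (Abernethy et al., 2008) and maximum-determinant completion (Dempster, 1972). The cluster hierarchy combines a splitting argument in the style of Mader (1972), dyadic levels as in Benczúr and Karger (1996), and a simple case of the tree structure of inseparable sets (Carmesin et al., 2014). The probes for paths are modeled on Lévy's construction of Brownian motion and on multilevel preconditioners (Bramble et al., 1990). Up to normalization and its diagonal terms, $\Phi$ is the *average connectivity* of Beineke et al. (2002).

Our lower bound adds noise along the identity matrix, as Kotłowski and Neu did following Cohen et al. (2017). Like Blanchard et al., we use an adaptive adversary to turn regret into estimation error, although our adversary is different. We simulate edge contractions by a Laplacian penalty, a device familiar from Colin de Verdière (1990).

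**Notation.** Throughout, $d,T\ge2$ and $h=\lceil\log_2d\rceil$. A density matrix is positive semidefinite with unit trace. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|A\|_W^2=\operatorname{tr}(WAWA)$ for symmetric $A$. For a vertex set $K$, $I_K$ is the coordinate projection onto $K$ and $W_{KK}$ is the corresponding submatrix. The expectation $\mathbb E_t$ is conditional on the past and on $L_t$. The letters $c,C$ denote positive absolute constants.

## 2. Preliminaries

Let $G$ be a graph on $\{1,\dots,d\}$, known to the learner. Let $\mathcal L_G$ be the space of symmetric matrices with $L_{uv}=0$ whenever $u\ne v$ are nonadjacent. Each round $t=1,\dots,T$ has three steps:

1. The adversary picks $L_t\in\mathcal L_G$ with spectral norm at most one.
2. Without seeing $L_t$, the learner picks a unit vector $w_t\in\mathbb R^d$.
3. The learner suffers and observes $\ell_t=w_t^\top L_tw_t$.

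Both players may randomize, and the adversary may use all earlier actions and observations. We use the same notion of regret as Kotłowski and Neu:
$$\mathrm{regret}_T=\max_{\|u\|=1}\ \mathbb E\sum_{t=1}^T\langle w_tw_t^\top-uu^\top,L_t\rangle .$$

A vertex set $Z$ *separates* $A$ and $B$ if every path from $A$ to $B$ meets $Z$. We allow $Z$ to intersect $A$ and $B$. A graph is *$k$-connected* if it has more than $k$ vertices and stays connected whenever fewer than $k$ are deleted. A set $K$ is *$k$-inseparable* in $G$ if $|K|\ge k$ and $K\setminus Z$ lies in one component of $G-Z$ whenever $|Z|<k$.

We will need the Gaussian Markov property. If $W\succ0$, $W^{-1}\in\mathcal L_F$, and $Z$ separates $A$ and $B$ in the graph $F$, then
$$W_{AB}=W_{AZ}W_{ZZ}^{-1}W_{ZB}.\tag{1}$$
Indeed, $W-W_{\cdot Z}W_{ZZ}^{-1}W_{Z\cdot}$ vanishes in the rows and columns of $Z$. Elsewhere it equals the inverse of $(W^{-1})_{Z^cZ^c}$, which is block diagonal over the components of $F-Z$.

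The following lemma, proved in Appendix A.1, supplies the hierarchy used in both the upper and the lower bound.

**Lemma 1.** *There are families $\mathcal K_0,\dots,\mathcal K_{h-1}$, each consisting of disjoint vertex sets called clusters, with the following properties. The clusters of level $0$ are the components of $G$. Each cluster of level $j+1$ is contained in one of level $j$, its parent. Let $G_j$ be $G$ with every cluster of level $j$ completed to a clique.*

*(a) Each $K\in\mathcal K_j$ is $2^j$-inseparable in $G$. For $j\ge1$, it is a disjoint union of sets inducing $2^j$-connected subgraphs of $G$.*

*(b) At most $2^{j+1}h|K|$ edges of $G$ lie inside $K\in\mathcal K_j$ but inside none of its children.*

*(c) There are vertex sets $Z_K$ with $|Z_K|<2^j$ for $K\in\mathcal K_j$, such that any two distinct $K,K'\in\mathcal K_j$ are separated in $G_j$ by $Z_K$ or by $Z_{K'}$.*

*(d) With $\Psi_j=2^j\sum_{K\in\mathcal K_j}|K|^2$ and $\Psi=\sum_j\Psi_j$, we have $\Phi(G)/(11h)\le\Psi\le4\Phi(G)$.*

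Clusters of different levels count as distinct even when they are equal as sets. Note that $G_0\supseteq G_1\supseteq\dots\supseteq G$.

## 3. Algorithms and main results

Both algorithms follow one template. It takes a closed convex set $\mathcal W$ of density matrices and a regularizer
$$R(W)=-\sum_Kp_K\log\det W_{KK},$$
whose Bregman divergence we denote by $D_R$. In both applications, $R$ is finite exactly at the positive definite members of $\mathcal W$.

> **Algorithm 1: Mirror descent for bandit PCA on a graph**
>
> **Parameter:** learning rate $\eta>0$. **Initialization:** $W_1=\arg\min_{\mathcal W}R$.
>
> For $t=1,\dots,T$:
> 1. Run the sampling scheme at $W_t$ to play $w_t$, observe $\ell_t$ and form an estimate $\widetilde L_t$.
> 2. Set $W_{t+1}=\arg\min_{W\in\mathcal W}\{\eta\langle W,\widetilde L_t\rangle+D_R(W\|W_t)\}$.

At an iterate $W$, each scheme specifies some *probes* $w$ of total probability at most one. Their contribution $M$ to $\mathbb E[ww^\top]$ will satisfy $M\preceq\overline W$, where $\overline W$ is a density matrix agreeing with $W$ on the diagonal and on the edges of $G$. With the remaining probability, the scheme plays an eigenvector of $\overline W-M$, each with probability equal to its eigenvalue, and returns $\widetilde L=0$. Then $\mathbb E[ww^\top]=\overline W$, so
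$$\mathbb E_t\ell_t=\langle W_t,L_t\rangle.\tag{2}$$

### 3.1 Cluster sampling

This scheme applies to every graph. Let $\mathcal W$ consist of the density matrices that are block diagonal over the components of $G$. The regularizer runs over all clusters. If $K\in\mathcal K_j$ has the chain of ancestors $K=A_j\subseteq\dots\subseteq A_0$, its weight is
$$p_K=8h\sum_{i=0}^j2^i|A_i|.$$

Fix an iterate $W$. Let $W^j$ maximize the determinant among positive definite matrices that agree with $W$ on the diagonal and on the edges of $G_j$. First-order optimality gives $(W^j)^{-1}\in\mathcal L_{G_j}$. Put $\overline W=\frac1h\sum_jW^j$. For $K\in\mathcal K_j$, define
$$\mathcal H_K=\{g\in\mathbb R^d:\ g=I_Kg,\ \ I_{Z_K}W^jg=0\},\qquad P_K=W^jV(V^\top W^jV)^{-1}V^\top,$$
where the columns of $V$ form a basis of $\mathcal H_K$. Thus $P_K^\top$ is the orthogonal projection onto $\mathcal H_K$ for the inner product $g^\top W^jg'$. We have $P_K=P_KI_K$ at every level, and $P_K=I_K$ at level $0$.

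The part of the loss assigned to $K$ is
$$F_K(L)=P_K^\top LP_K-\sum_{Q\text{ child of }K}P_Q^\top LP_Q .$$
It is supported on $K\times K$, and telescoping gives $\sum_KF_K(L)=L$ for $L\in\mathcal L_G$.

Let $\mu_K$ be the law of $x=W_{KK}^{1/2}\xi$, padded with zeros, where $\xi$ is uniform on the sphere of radius $\sqrt{|K|}$ in $\mathbb R^K$. Let $B_{K,1},B_{K,2},\dots$ be a basis of $F_K(\mathcal L_G)$ that is orthonormal for the inner product
$$(A,B)_K=\mathbb E_{\mu_K}[(x^\top Ax)(x^\top Bx)].$$

> **Cluster sampling**
> 1. Draw $(K,Q,x)$ from the measure $\frac1{2h}\|P_Qx\|^2\mu_K(dx)$, where $K$ is any cluster and $Q$ is $K$ or a child of $K$.
> 2. Play $w=P_Qx/\|P_Qx\|$ and observe $\ell$.
> 3. Return $\widetilde L=2h\sigma\ell\sum_i(x^\top B_{K,i}x)B_{K,i}$, where $\sigma=1$ if $Q=K$ and $\sigma=-1$ otherwise.

**Lemma 2.** *Cluster sampling satisfies $M\preceq\overline W$ and $\mathbb E_t\widetilde L_t=L_t$.*

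The proof is in Appendix A.2. The total probability of the probes is $\operatorname{tr}M\le1$, so the scheme is well defined.

### 3.2 Path sampling

Now let $G$ be the path $1,2,\dots,d$. Take $R(W)=-\log\det W$. For a parameter $\gamma\in(0,1)$, let $\mathcal W$ be the convex set of density matrices with
$$|W_{v,v+1}|\le(1-\gamma)\sqrt{W_{vv}W_{v+1,v+1}}\qquad\text{for all }v<d.$$
We have $W_1=I/d$, and our estimates will be tridiagonal. If $W_t^{-1}$ is tridiagonal, the entries outside the band enter the update only through $\log\det W$. By induction, every iterate therefore has a tridiagonal inverse.

Fix an iterate $W$ and put $\overline W=W$. Choose $a_v=\pm\sqrt{W_{vv}}$ so that all correlations $\rho_v=W_{v,v+1}/(a_va_{v+1})$ are nonnegative. Place the vertices at points $\tau_1<\dots<\tau_d$ of the real line, with $\tau_{v+1}-\tau_v=\log(1/\rho_v)\ge\gamma$. By (1), the matrix
$$W'_{uv}=a_ua_ve^{-|\tau_u-\tau_v|}$$
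equals $W$. If some $\rho_v$ vanish, we instead give those edges finite lengths, at least one and large enough that $W'\preceq2W$. This is possible by continuity.

Set $J=\lceil\log_2(2/\gamma)\rceil$, $N=140(J+1)$ and $\delta_j=2^{-j}$. For $0\le j\le J$ and $s\in\mathbb Z$, define a hat function and a vector by
$$\psi_{j,s}(\tau)=\max\{0,1-|\tau/\delta_j-s|\},\qquad y_{j,s}=\big(a_v\psi_{j,s}(\tau_v)\big)_{v=1}^d .$$
Call $(s,s')$ *linked at scale $j$* if the supports of $y_{j,s}$ and $y_{j,s'}$ contain equal or adjacent vertices.

Let $f_j:\mathbb R\to\mathbb R^d$ be piecewise linear with knots $\delta_j\mathbb Z$. Its value at a knot is $e_v/a_v$, where $\tau_v$ is the nearest point, with ties broken to the left. Put $f_{-1}=0$ and $b^\pm_{j,s}=(f_j\pm f_{j-1})(s\delta_j)$. Let $B_{j,s,s'}$ be the orthogonal projection, for $\|\cdot\|_W$, of the symmetric part of $b^-_{j,s}(b^+_{j,s'})^\top$ onto $\mathcal L_G$.

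> **Path sampling**
> 1. Draw a scale $j$, a linked ordered pair $(s,s')$ and a sign $\sigma$ with probability $\delta_j\|z\|^2/N$, where $z=y_{j,s}+\sigma y_{j,s'}$.
> 2. Play $w=z/\|z\|$ and observe $\ell$.
> 3. Return $\widetilde L=\frac{N}{4\delta_j}\sigma\ell\,B_{j,s,s'}$.

**Lemma 3.** *Path sampling satisfies $M\preceq W$ and $\mathbb E_t\widetilde L_t=L_t$. It draws scale $j$ with probability at most $28\delta_j/N$.*

The proof is in Appendix A.3.

### 3.3 Upper bounds on the regret

**Theorem 4.** *For every graph $G$, Algorithm 1 with cluster sampling and $\eta=\min\{1,\sqrt{\Phi(G)\log T/(2T)}\}$ has*
$$\mathrm{regret}_T\le91h^2\sqrt{\Phi(G)\,T\log T}+2 .$$

**Theorem 5.** *Suppose that the losses are tridiagonal, and let $\gamma=32d\log T/T$. If $\gamma<1$, Algorithm 1 with path sampling and $\eta=\frac1N\sqrt{d\log T/T}$ has*
$$\mathrm{regret}_T=O\big(\sqrt{dT}\,\log^{3/2}T\big).$$
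*If $\gamma\ge1$, every algorithm satisfies this bound.*

### 3.4 Lower bound on the regret

**Theorem 6.** *Let $T\ge d^9$. On every graph $G$, every algorithm has $\mathrm{regret}_T\ge c\sqrt{dT}$ against some adversary. If at least a fraction $\alpha$ of the vertices in each component have degree other than two, then every algorithm has*
$$\mathrm{regret}_T\ge\frac{c\,\alpha}{h^{5/2}}\sqrt{\Phi(G)\,T}$$
*against some adversary.*

The proof is in Appendix A.5.

**Corollary 7.** *For $T\ge d^9$, the minimax rates in the table of Section 1 hold up to logarithmic factors.*

*Proof.* The first row follows from Theorems 5 and 6. The remaining graphs satisfy the degree condition with a constant $\alpha$, apart from finitely many small cases, so it suffices to compute $\Phi$. A connected graph of bounded degree has $\Phi=\Theta(d^2)$. The graph of bandwidth $b$ is $b$-connected with degrees at most $2b$, so $\Phi=\Theta(bd^2)$. In the chain of blocks, the $\Theta(bd)$ pairs sharing a block have $\kappa=\Theta(b)$, and all other pairs have $\kappa=s$. ∎

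## 4. Analysis

We separate the mirror descent argument from the properties of the two estimators. The former is standard and is proved in Appendix A.4.

**Lemma 8.** *Suppose that (2) holds and $\mathbb E_t\widetilde L_t=L_t$. Suppose also that each $\widetilde L_t$ is supported on one block $K_t\times K_t$ of the regularizer, with $\eta\|\widetilde L_t\|_{W_t}\le p_{K_t}/2$. Then every $U\in\mathcal W$ satisfies*
$$\mathbb E\sum_{t=1}^T\langle w_tw_t^\top-U,L_t\rangle\le2+\frac{\log T}\eta\sum_Kp_K|K|+\eta\sum_{t=1}^T\mathbb E\frac{\|\widetilde L_t\|_{W_t}^2}{p_{K_t}} .$$

### 4.1 Analysis of cluster sampling

The vector $P_Kx$ may be supported far outside $K$, so $F_K(L)$ can involve many entries of $L$. The next lemma shows that it depends on few linear combinations of them.

**Lemma 9.** *At every iterate, $\dim F_K(\mathcal L_G)\le p_K$.*

*Proof.* Let $K=A_j\subseteq\dots\subseteq A_0$ be the chain of ancestors, and write $L_A=I_ALI_A$. We impose at most $p_K$ linear conditions on $L\in\mathcal L_G$ that force $F_K(L)=0$.

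**Loose entries.** For each $i\le j$, require $L$ to vanish on the edges and diagonal positions that lie inside $A_i$ but inside no child of $A_i$. By Lemma 1(b), this takes at most $(2^{i+1}h+1)|A_i|$ conditions.

Now $L$ is the sum of the blocks $L_A$ over the children of $K$ and the *side clusters*. The side clusters are the components other than $A_0$ and, for $1\le i\le j$, the children of $A_{i-1}$ other than $A_i$.

**Side clusters.** A side cluster $A$ of level $i$ is separated from $K$ by fewer than $2^i$ vertices in $G_i$, and hence in $G_j$ and $G_{j+1}$. By (1), the matrices $I_AW^jI_K$ and $I_AW^{j+1}I_K$ have rank less than $2^i$. Require
$$L_AW^jI_K=0,\qquad L_AW^{j+1}I_K=0,$$
omitting the second condition if $K$ has no children. Then $L_AP_K=0$, and $L_AP_Q=0$ for every child $Q$ of $K$, so $F_K(L_A)=0$.

At level $0$ these conditions hold automatically. At level $i\ge1$ they number at most $2^{i+1}|A|$ for each $A$, and thus at most $4\cdot2^{i-1}|A_{i-1}|$ in total.

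**Children.** The matrix $(I_KP_K-I_K)^\top$ vanishes on $\mathcal H_K$ and on vectors supported outside $K$. Its rank is therefore at most $|Z_K|<2^j$. Likewise, $I_QP_Q-I_Q$ has rank less than $2^{j+1}$ for each child $Q$. Require
$$L_QP_K=L_Q,\qquad L_QP_Q=L_Q,\qquad L_QW^{j+1}I_{Z_Q}=0 .$$
This takes at most $5\cdot2^j|Q|$ conditions.

Let $Q'$ be another child. If $Z_{Q'}$ separates $Q$ and $Q'$ in $G_{j+1}$, then (1) and the definition of $\mathcal H_{Q'}$ give $I_QP_{Q'}=0$. Otherwise $Z_Q$ separates them, and (1) with the third condition gives $L_QP_{Q'}=0$. Since $L_Q$ is symmetric, we obtain $F_K(L_Q)=L_Q-L_Q=0$.

The total number of conditions is at most $\sum_{i\le j}(2h+6)2^i|A_i|\le p_K$. ∎

**Lemma 10.** *Cluster sampling satisfies $\|\widetilde L_t\|_{W_t}\le p_{K_t}/4$ and $\mathbb E_t\big[\|\widetilde L_t\|_{W_t}^2/p_{K_t}\big]\le64h^2$.*

*Proof.* Fix $K$, and put $n=|K|$ and $\chi(x)=\sum_i(x^\top B_{K,i}x)^2$. For symmetric $A$, the fourth moments of the sphere give
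$$\mathbb E(\xi^\top A\xi)^2=\frac n{n+2}\big((\operatorname{tr}A)^2+2\|A\|_F^2\big)\ge\|A\|_F^2 .$$
Hence $\|\widetilde L\|_W^2\le(\widetilde L,\widetilde L)_K\le4h^2\chi(x)$.

Extend the $B_{K,i}$ to an orthonormal basis of all quadratic forms on $\mathbb R^K$. The sum of squares of this basis is invariant under rotations of $\xi$, so it equals its mean $n(n+1)/2$. Thus $\chi\le n^2$, and $\|\widetilde L\|_W\le2hn\le p_K/4$.

Next, every linear form $g$ and quadratic form $q$ satisfy
$$\mathbb E[g(\xi)^2q(\xi)^2]\le16\,\mathbb E[g(\xi)^2]\,\mathbb E[q(\xi)^2].$$
For a standard Gaussian vector, this follows from Cauchy–Schwarz, the identity $\mathbb Eg^4=3(\mathbb Eg^2)^2$, and the hypercontractive bound $\mathbb Eq^4\le81(\mathbb Eq^2)^2$ (Janson, 1997, Chapter 5). To pass to the sphere, write the Gaussian vector as $r\xi$ with $r$ independent of $\xi$, and use $\mathbb Er^2\,\mathbb Er^4\le\mathbb Er^6$.

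Together with Lemma 9, this gives $\mathbb E_{\mu_K}[\|P_Qx\|^2\chi(x)]\le16p_K\mathbb E_{\mu_K}\|P_Qx\|^2$. Summing over the probes,
$$\mathbb E_t\frac{\|\widetilde L_t\|_{W_t}^2}{p_{K_t}}\le64h^2\sum_{(K,Q)}\frac{\mathbb E_{\mu_K}\|P_Qx\|^2}{2h}=64h^2\operatorname{tr}M\le64h^2.\qquad∎$$

*Proof of Theorem 4.* The clusters of any one level are disjoint, so
$$\sum_Kp_K|K|\le8h^2\Psi\le32h^2\Phi(G).$$
The comparator $uu^\top$ has the same losses as $\sum_{K\in\mathcal K_0}I_Kuu^\top I_K\in\mathcal W$. For $\eta\le1$, Lemmas 8 and 10 therefore bound the regret by
$$2+\frac{32h^2\Phi(G)\log T}{\eta}+64h^2\eta T .$$
This proves the claim when the chosen $\eta$ is less than one. Otherwise the claimed bound exceeds $2T$. ∎

### 4.2 Analysis of path sampling

**Lemma 11.** *Path sampling satisfies $\|\widetilde L_t\|_{W_t}^2\le8N^2/\gamma$ and $\mathbb E_t\|\widetilde L_t\|_{W_t}^2\le N^2$.*

*Proof.* Write $|g|^2=g^\top Wg$ and $g_v=e_v/a_v$. By the choice of the points $\tau_v$,
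$$|g_v|=1,\qquad|g_u-g_v|^2\le2|\tau_u-\tau_v| .$$
In particular, $|b^+_{j,s}|\le2$.

We claim that $|b^-_{j,s}|^2\le8\delta_j$ whenever $y_{j,s}\ne0$. For $j=0$ the left side is one. For $j\ge1$ and even $s$ it is zero. For $j\ge1$ and odd $s$ we have $b^-_{j,s}=g_v-\frac12(g_u+g_{u'})$, where $\tau_v$, $\tau_u$ and $\tau_{u'}$ are the points nearest to $s\delta_j$, $(s-1)\delta_j$ and $(s+1)\delta_j$. Since $y_{j,s}\ne0$, the point $\tau_v$ is within $\delta_j$ of $s\delta_j$. Both $\tau_u$ and $\tau_{u'}$ are then within $4\delta_j$ of $\tau_v$, which proves the claim.

Symmetrization and orthogonal projection do not increase $\|\cdot\|_W$. Hence $\|B_{j,s,s'}\|_W^2\le32\delta_j$ for linked pairs, and an estimate from scale $j$ has $\|\widetilde L\|_W^2\le2N^2/\delta_j$. The first assertion follows from $\delta_J\ge\gamma/4$. By Lemma 3, each scale contributes at most $56N$ to the expectation, and $56N(J+1)\le N^2$. ∎

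*Proof of Theorem 5.* If $\gamma\ge1$, the trivial bound $2T$ suffices. Otherwise $\gamma=32\eta^2N^2$, so Lemma 11 gives $\eta\|\widetilde L_t\|_{W_t}\le1/2$. Apply Lemma 8 to
$$U=(1-\gamma)uu^\top+\gamma\operatorname{diag}(u_1^2,\dots,u_d^2)\in\mathcal W .$$
The regret is at most $2+2\gamma T+2N\sqrt{dT\log T}$. Finally, $N=O(\log T)$ and $\gamma T\le\sqrt\gamma\,T=\sqrt{32dT\log T}$. ∎

### 4.3 Computational cost

The hierarchy is built once, using polynomially many minimum vertex cuts. A round of the general algorithm solves $h+1$ convex log-determinant programs and does linear algebra in dimension at most $d^2$. Its probe can be drawn by rejection with at most $d$ trials in expectation, because $\|P_Qx\|^2\le|K|\,\mathbb E_{\mu_K}\|P_Qx\|^2$. The path algorithm solves one convex program per round and chooses among $O(d\log T)$ probes. Our statements treat these convex programs as solved exactly.

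## 5. Discussion

**Why paths are special.** Our lower bound uses connected vertex sets with many neighbors. The adversary ties such a set together so that it acts as one coordinate, and hides a vector in its couplings to the neighbors. In a path, a connected set has at most two neighbors. In the pentadiagonal pattern, the even vertices form a connected set adjacent to all the odd ones. This accounts for the jump from $\sqrt{dT}$ to $d\sqrt T$.

**The remaining graphs.** We have not determined the regret of all graphs that violate the degree condition, such as long subdivisions of a general graph. Theorem 4 and Lemma 13 below still apply to them, but need not agree. Combining the two sampling schemes is a natural next step.

**Horizons and adversaries.** We have not optimized the threshold $d^9$ or the logarithms. Like the lower bound of Blanchard et al. (2026), ours uses an adaptive adversary. We make no claim of optimality for oblivious or i.i.d. losses.

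## Appendix A. Omitted proofs

### A.1 The proof of Lemma 1

A *tree decomposition* assigns vertex sets, called bags, to the nodes of a tree. Every vertex and edge lies in a bag, and the bags containing a given vertex form a subtree. The intersection of two adjacent bags separates the bags on the two sides of that tree edge.

**Lemma 12.** *Let $K_1,\dots,K_m$ be disjoint cliques of size at least $s$ in a graph $F$, any two of which are separated by fewer than $s$ vertices. Then $F$ has a tree decomposition with exactly $m$ bags $X_i\supseteq K_i$, in which adjacent bags share fewer than $s$ vertices.*

*Proof.* We use induction on $m$, the case $m=1$ being trivial. Let $Z$ be a smallest set separating two of the cliques, say $K_1$ and $K_2$. Write the vertex set as $A\cup B$, where $A\cap B=Z$, $K_1\subseteq A$, $K_2\subseteq B$, and no edge joins $A\setminus Z$ to $B\setminus Z$. Each $K_i$ is contained in exactly one of $A$ and $B$.

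Let $F_A$ be the graph induced on $A$, with $Z$ completed to a clique. By Menger's theorem there are $|Z|$ disjoint $K_1$–$K_2$ paths, each meeting $Z$ once. Contracting their portions from $Z$ to the clique $K_2$ exhibits $F_A$ as a minor of $F$, with each vertex of $A$ in its own branch set. Disjoint paths between cliques in $F_A$ therefore lift to $F$. By Menger's theorem again, $F_A$ inherits the hypothesis. So does the analogous graph $F_B$.

Decompose both graphs by induction. In each decomposition the clique $Z$ lies in some bag. Join these two bags. ∎

**Splitting.** Every $n$-vertex graph has disjoint $k$-connected induced subgraphs that contain all but at most $kn\log_2n$ of its edges. This is clear if $n\le k$ or if the graph is $k$-connected. Otherwise, delete fewer than $k$ vertices to disconnect it, and let $A$ be a smallest remaining component. Then $|A|\le n/2$, and at most $k|A|$ edges of the original graph leave $A$. Applying induction to $A$ and its complement, the number of lost edges is at most
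$$k|A|+k|A|\log_2(n/2)+k(n-|A|)\log_2n=kn\log_2n .$$

**Construction.** Given $K\in\mathcal K_j$, split $G[K]$ with $k=2^{j+1}$. While two of the resulting sets cannot be separated in $G$ by fewer than $k$ vertices, replace them by their union. This preserves $k$-inseparability. The final sets are the children of $K$. There are none when $k\ge d$, so the construction ends by level $h-1$. Properties (a) and (b) follow.

By construction and induction, any two clusters of level $j$ are separated in $G$ by fewer than $2^j$ vertices. By (a), $G-Z$ and $G_j-Z$ have the same components whenever $|Z|<2^j$. We may thus apply Lemma 12 to $G_j$ with $s=2^j$.

Root the resulting tree. Let $Z_K$ be the intersection of the bag of $K$ with the bag above it, and let $Z_K=\emptyset$ at the root. Among any two nodes, one is not an ancestor of the other, and the set assigned to that node separates the two clusters. This proves (c).

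**The inequality $\Psi\le4\Phi$.** We claim that distinct vertices $u,v$ in a cluster $K$ of level $j$ have $\kappa(u,v)\ge k=2^j$. This is clear for $j=0$, and follows from Menger's theorem if $u,v$ are nonadjacent.

Suppose that $j\ge1$, that $u,v$ are adjacent, and that $\kappa(u,v)<k$. Then some set $Z$ of at most $k-2$ other vertices separates them in $G-uv$. Since $|K|>k$, there is a vertex $x\in K\setminus(Z\cup\{u,v\})$. In $G-uv-Z$ it is disconnected from one of $u,v$, say $u$. Deleting $Z\cup\{v\}$ from $G$ now contradicts (a). This proves the claim.

Using $|K|^2\le2|K|(|K|-1)$ at positive levels, we get
$$\Psi\le d+2\sum_{u\ne v}\ \sum_{j:\,2^j\le\kappa(u,v)}2^j\le4\Phi .$$

**The inequality $\Phi\le11h\Psi$.** Take $u\ne v$ in one component, and fix $\kappa(u,v)$ internally disjoint paths between them. Let $K$, of level $j$, be the deepest cluster containing both.

Consider the paths whose first and last edges both lie inside children of $K$. These must be the two distinct children containing $u$ and $v$. The interiors of the paths are disjoint and join these children, so there are fewer than $2^{j+1}$ such paths. Over all ordered pairs they contribute at most $2\Psi$.

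Every other path has an end edge lying inside no child of $K$. Charge the path to that edge. The deepest cluster $A$ containing the edge is $K$ or an ancestor of $K$, so it contains both $u$ and $v$. The edge is therefore charged at most $4|A|$ times, and by (b) all charges total at most $8h\Psi$. The diagonal terms contribute $d\le\Psi$. Hence $\Phi\le(3+8h)\Psi$. ∎

### A.2 The proof of Lemma 2

Let $K\ne K'$ have level $j$. By Lemma 1(c), we may assume that $Z_K$ separates them in $G_j$. For $g\in\mathcal H_K$, identity (1) gives $I_{K'}W^jg=0$. The spaces $\mathcal H_K$ of level $j$ are therefore mutually orthogonal for $W^j$.

Since $W$ and $W^j$ agree on $K\times K$, Bessel's inequality gives
$$\sum_{K\in\mathcal K_j}P_KWP_K^\top=\sum_{K\in\mathcal K_j}P_KW^jP_K^\top\preceq W^j .$$
Each cluster occurs as $Q$ in at most two pairs $(K,Q)$. Hence
$$M=\frac1{2h}\sum_{(K,Q)}P_QWP_Q^\top\preceq\overline W .$$

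In the expectation of $\widetilde L$, the sampling weight $\|P_Qx\|^2$ cancels the normalization of $w$. Thus
$$\mathbb E\widetilde L=\sum_K\sum_i(F_K(L),B_{K,i})_K\,B_{K,i}=\sum_KF_K(L)=L.\qquad∎$$

### A.3 The proof of Lemma 3

**Second moment.** The hats of one scale are nonnegative and sum to one, so $\sum_s\|y_{j,s}\|^2\le\sum_va_v^2=1$.

Integration by parts shows that $e^{-|\tau-\tau'|}$ is the reproducing kernel for the squared norm $\frac12\int(f^2+f'^2)$. For a finite sum $f=\sum_s\beta_s\psi_{j,s}$, we have $\int f^2\le\delta_j\|\beta\|^2$ and $\int f'^2\le4\|\beta\|^2/\delta_j$. For any $g\in\mathbb R^d$, Cauchy–Schwarz now gives
$$\Big(\sum_s\beta_s\,g^\top y_{j,s}\Big)^2=\Big(\sum_vg_va_vf(\tau_v)\Big)^2\le\frac5{2\delta_j}\|\beta\|^2\,g^\top W'g .$$
Maximizing over unit $\beta$ and using $W'\preceq2W$, we obtain $\delta_j\sum_sy_{j,s}y_{j,s}^\top\preceq5W$.

The support of $y_{j,s}$ is an interval of vertices. At most three supports of scale $j$ meet it, and at most two contain each of its two neighboring vertices. So each $s$ is linked to at most seven indices, and
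$$\sum_{(s,s')\text{ linked}}\ \sum_{\sigma=\pm1}zz^\top\preceq28\sum_sy_{j,s}y_{j,s}^\top .$$
Taking traces bounds the probability of scale $j$ by $28\delta_j/N$. Summing over scales gives $M\preceq\frac{140(J+1)}NW=W$.

**Unbiasedness.** Let $X_j$ be the matrix whose row $v$ is $a_vf_j(\tau_v)^\top$. Then $X_{-1}=0$. Also $X_J=I$: every knot of scale $J$ with positive weight at $\tau_v$ is at distance less than $\gamma/2$ from $\tau_v$, so $\tau_v$ is its nearest point.

Both functions $f_j\pm f_{j-1}$ are piecewise linear with knots $\delta_j\mathbb Z$. Therefore
$$X_j\pm X_{j-1}=\sum_sy_{j,s}(b^\pm_{j,s})^\top .$$
Writing $\operatorname{sym}$ for the symmetric part and telescoping,
$$L=\sum_{j=0}^J\operatorname{sym}\big[(X_j-X_{j-1})^\top L(X_j+X_{j-1})\big]=\sum_{j,s,s'}(y_{j,s}^\top Ly_{j,s'})\operatorname{sym}\big[b^-_{j,s}(b^+_{j,s'})^\top\big].$$
For tridiagonal $L$, only linked pairs contribute. Projecting onto $\mathcal L_G$ gives
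$$L=\sum_j\sum_{(s,s')\text{ linked}}(y_{j,s}^\top Ly_{j,s'})B_{j,s,s'} .$$
The right side equals $\mathbb E\widetilde L$, because $\sum_\sigma\sigma\,z^\top Lz=4y_{j,s}^\top Ly_{j,s'}$. ∎

### A.4 The proof of Lemma 8

Replace $U$ by $U'=(1-1/T)U+W_1/T$, which changes the total loss by at most $2$. Since $W_1$ minimizes $R$ and $U'\succeq W_1/T$,
$$D_R(U'\|W_1)\le R(U')-R(W_1)\le\sum_Kp_K|K|\log T .$$
Optimality of $W_{t+1}$ and the three-point identity give
$$\eta\langle W_t-U',\widetilde L_t\rangle\le D_R(U'\|W_t)-D_R(U'\|W_{t+1})+\big[\eta\langle W_t-W_{t+1},\widetilde L_t\rangle-D_R(W_{t+1}\|W_t)\big].$$

In the bracket, drop the nonnegative divergences of all blocks except $K=K_t$. Then maximize over all positive definite values of $(W_{t+1})_{KK}$. The maximum is $p_K\sum_i(\lambda_i-\log(1+\lambda_i))$, where the $\lambda_i$ are the eigenvalues of
$$\frac\eta{p_K}(W_t)_{KK}^{1/2}(\widetilde L_t)_{KK}(W_t)_{KK}^{1/2} .$$
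By assumption $|\lambda_i|\le1/2$, so the bracket is at most $p_K\sum_i\lambda_i^2=\eta^2\|\widetilde L_t\|_{W_t}^2/p_K$. Sum over $t$, divide by $\eta$, and take expectations using (2) and unbiasedness. ∎

### A.5 The proof of Theorem 6

A *hub family* is a collection of disjoint vertex sets $S_1,\dots,S_r$, each inducing a connected subgraph. Let $N_i$ be the set of neighbors of $S_i$ outside $S_1\cup\dots\cup S_r$, and put $n_i=|N_i|$. The sets $N_i$ may overlap. Let $\Gamma(G)$ be the largest value of $\sum_in_i^2$ over hub families. We first bound the regret in terms of $\Gamma$, and then compare $\Gamma$ with $\Phi$.

**Lemma 13.** *For every graph $G$ and $T\ge d^9$, every algorithm has*
$$\mathrm{regret}_T\ge\frac1{1100}\sqrt{T\max\{\Gamma(G),\lfloor d/2\rfloor\}}$$
*against some adversary.*

*Proof.* Fix a nonempty hub family with all $n_i\ge1$, and write $\Gamma=\sum_in_i^2$. We have $\Gamma\le r(d-r)^2\le d^3/4$. Put $\epsilon=\sqrt{\Gamma/T}\le1/(2d^3)$.

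**The adversary.** Choose a spanning tree of each $S_i$, and let $H$ be the Laplacian of their union divided by $3d$. Then $0\preceq H\preceq I/3$. For each $v\in N_i$, choose a neighbor $s(i,v)\in S_i$. For $\phi=(\phi_{iv})_{i\le r,\,v\in N_i}$, define
$$\Theta(\phi)=\epsilon\sum_i\sqrt{|S_i|/n_i}\sum_{v\in N_i}\phi_{iv}\big(e_{s(i,v)}e_v^\top+e_ve_{s(i,v)}^\top\big).$$
If all $|\phi_{iv}|\le2$, then $\|\Theta(\phi)\|_F\le2\epsilon\sqrt{2d}\le1/3$.

Let $f(z)=\cos^2(\pi z/2)$ on $[-1,1]$, and let $f=0$ elsewhere. This density is continuously differentiable and has Fisher information $\pi^2$. Draw all $\theta_{iv}$ and $\zeta_1,\dots,\zeta_T$ independently from $f$. The adversary plays
$$L_t=H+\Theta(\theta-\widehat\theta_t)+\tfrac13\zeta_tI,$$
where $\widehat\theta_t$ is the posterior mean of $\theta$ given the earlier actions and observations. This matrix lies in $\mathcal L_G$ and has norm at most one.

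The posterior is defined recursively. Its density is proportional to
$$\prod_{i,v}f(\theta_{iv})\prod_{t'<t}f\Big(3\ell_{t'}-3w_{t'}^\top\big(H+\Theta(\theta-\widehat\theta_{t'})\big)w_{t'}\Big).\tag{3}$$
The adversary can compute it, and it is unchanged by also conditioning on the learner's random seed.

Each fixed $\theta$ thus defines an adversary. We bound the regret on average over $\theta$. As a comparator we may use any density matrix that depends only on $\theta$, since it is a mixture of matrices $uu^\top$.

**The learner's loss.** Given the seed and the past, $\theta-\widehat\theta_t$ has mean zero. The learner's expected total loss is therefore
$$\Lambda=\mathbb E\sum_tw_t^\top Hw_t\ge0 .$$
The vector $q_i=\mathbf 1_{S_i}/\sqrt{|S_i|}$ has expected loss zero, so the average regret is at least $\Lambda$. If $\Lambda\ge T/(6d^3)$, this is at least $\epsilon T/3$ and we are done. Assume otherwise.

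Let $m_i(w)=|S_i|\max_{s\in S_i}w_s^2$. Let $\mathcal E_i(w)$ be the sum of squared differences of $w$ along the spanning tree of $S_i$. For $s,s'\in S_i$, Cauchy–Schwarz gives $w_s^2\le2w_{s'}^2+2|S_i|\mathcal E_i(w)$. Summing over $s'$ and then over $i$, every unit vector satisfies
$$\sum_im_i(w)\le2+6d^3w^\top Hw .$$
Consequently $\sum_i\mathbb E\sum_tm_i(w_t)\le3T$. We can therefore fix a nonrandom index $i$ with
$$\mathbb E\sum_tm_i(w_t)\le3Tn_i^2/\Gamma .$$

**Estimation error.** Let $g_{t,v}$ be the coefficient of $\phi_{iv}$ in $w_t^\top\Theta(\phi)w_t$. Then $\sum_{v\in N_i}g_{t,v}^2\le4\epsilon^2m_i(w_t)/n_i$, so
$$\frac1{n_i}\sum_{v\in N_i}\mathbb E\sum_tg_{t,v}^2\le12.\tag{4}$$

We apply the argument of van Trees (see Gill and Levit, 1995). With the seed and observations fixed, all $w_t$ and $\widehat\theta_t$ are fixed. By (3), the logarithmic derivative in $\theta_{iv}$ of the joint density of $\theta$ and all observations is
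$$Y_v=\frac{f'}f(\theta_{iv})-3\sum_tg_{t,v}\frac{f'}f(\zeta_t).$$
Its terms are martingale differences, so $\mathbb EY_v^2=\pi^2\big(1+9\,\mathbb E\sum_tg_{t,v}^2\big)$. Integration by parts gives $\mathbb E[(\widehat\theta_{t,iv}-\theta_{iv})Y_v]=1$. Cauchy–Schwarz, Jensen's inequality and (4) now yield, for every $t$,
$$\frac1{n_i}\sum_{v\in N_i}\mathbb E(\theta_{iv}-\widehat\theta_{t,iv})^2\ge\frac1{109\pi^2}\ge\frac1{1100}.\tag{5}$$

**The comparator.** Put
$$z=n_i^{-1/2}\sum_{v\in N_i}\theta_{iv}e_v,\qquad u=\frac{q_i-z}{\sqrt2},\qquad U=uu^\top+(1-\|u\|^2)q_iq_i^\top .$$
Since $z\perp q_i$ and $\|z\|\le1$, the matrix $U$ is a density matrix. It depends only on $\theta$. We have $\langle U,H\rangle=0$ and
$$\langle U,\Theta(\phi)\rangle=-\frac\epsilon{n_i}\sum_{v\in N_i}\theta_{iv}\phi_{iv} .$$
Because $\widehat\theta_t$ is a conditional expectation, $\mathbb E[\theta_{iv}(\theta_{iv}-\widehat\theta_{t,iv})]=\mathbb E(\theta_{iv}-\widehat\theta_{t,iv})^2$. By (5), the expected total loss of $U$ is at most $-\epsilon T/1100$. Since $\Lambda\ge0$, some $\theta$ forces regret at least $\sqrt{\Gamma T}/1100$.

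**The term $\lfloor d/2\rfloor$.** Apply the construction to a matching with $\lfloor d/2\rfloor$ edges, taking one end of each edge as a hub. Then $H=0$, and one fixed orthogonal change of basis makes all the losses diagonal. The transformed adversary is admissible on every graph. ∎

To compare $\Gamma$ with $\Phi$, we use three published results.

- **(F1)** (Hind and Oellermann, 1996; see Chekuri and Korula, 2009, Theorem 1.3.) Let some pairwise nonadjacent vertices of a graph be terminals. Suppose that no set of fewer than $k$ nonterminals separates two terminals. For every edge between nonterminals, either its deletion or its contraction preserves this property.
- **(F2)** (Censor-Hillel et al., 2017.) A $k$-connected graph on $n$ vertices has at least $ck/\log^2n$ disjoint connected dominating sets. A set is dominating if every vertex outside it has a neighbor in it.
- **(F3)** (Bankevich and Karpov, 2012, Theorem 1.) A connected graph with at least two vertices, $s$ of which have degree other than two, has a spanning tree with at least $(s-2)/4+2$ leaves.

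**Lemma 14.** *Let $K$ be $k$-inseparable in a graph $F$. Suppose that $K$ is a disjoint union of sets $B_1,\dots,B_m$ inducing $k$-connected subgraphs. Then $F$ has a $k$-connected minor with $|K|$ vertices.*

*Proof.* For each $i$, add a terminal adjacent to all of $B_i$. By inseparability, the hypothesis of (F1) holds. Apply (F1) until no edge joins two nonterminals.

The remaining nonterminals correspond to disjoint connected sets $Y$ of $F$. Such a set is adjacent to terminal $i$ exactly when it meets $B_i$. Deleting fewer than $k$ of these sets leaves all terminals in one component.

Return to $F$. Delete every $Y$ that misses $K$. Partition each other $Y$ into connected parts containing exactly one vertex of $K$ each, and contract the parts. This gives a minor on $K$ that contains $F[K]$ and in which each $Y\cap K$ is connected.

Delete fewer than $k$ vertices from this minor. What remains of each $B_i$ is nonempty and connected. Fewer than $k$ sets $Y$ are hit, and the untouched ones join all the remainders. The minor is therefore $k$-connected. ∎

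**Lemma 15.** *Under the degree condition of Theorem 6, $\Gamma(G)+d\ge c\alpha^2\Phi(G)/h^5$.*

*Proof.* Two properties follow from the definition of $\Gamma$. First, taking a minor cannot increase it, since a hub in a minor can be replaced by the union of its branch sets. Second, $\Gamma(G)$ is at least the sum of its values on any vertex-disjoint subgraphs.

Choose $j$ maximizing $\Psi_j$, and put $k=2^j$. Lemma 1(d) gives $\Psi_j\ge\Phi/(11h^2)$. Let $C$ be a sufficiently large constant.

**Case $k\le Ch^2$.** Consider a component with $n\ge3$ vertices. By (F3), it has a spanning tree with at least $\alpha n/4$ leaves. The other vertices of this tree form a hub adjacent to all the leaves. Components with at most two vertices contribute at most $2d$ to $\Psi_0$. Hence
$$\Psi_0\le16\Gamma(G)/\alpha^2+2d .$$
The claim follows because $\Psi_j\le k\Psi_0$.

**Case $k>Ch^2$.** We find disjoint regions of $G$ that carry a substantial part of $\Psi_j$. In each $A\in\mathcal K_{j-2}$ that contains a cluster of level $j$, select a largest such cluster $K_A$. Write $S=\sum_{K\in\mathcal K_j}|K|^2$. Maximality of $\Psi_j$ gives $\sum_A|A|^2\le4S$, so
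$$S\le\sum_A|A||K_A|\le2\sqrt S\Big(\sum_A|K_A|^2\Big)^{1/2}.$$
Thus the squared sizes of the selected clusters sum to at least $S/4$. Keep one dyadic class of sizes for which this sum is at least $S/(4h)$.

The retained clusters are cliques in $G_j$. Any two have distinct ancestors at level $j-2$, so they are separated in $G_j$ by fewer than $k/4$ vertices. Apply Lemma 12 with $s=k/4$. At least half of the nodes of the resulting tree have degree at most two. Their clusters form a family $\mathcal K'$ with
$$\sum_{K\in\mathcal K'}|K|^2\ge\frac S{32h}.$$

For $K\in\mathcal K'$, let $Z$ be the union of the intersections of its bag $X_K$ with the adjacent bags, so that $|Z|<k/2$. Put $D_K=X_K\setminus Z$. Vertices of $D_K$ lie in no other bag. Hence the sets $D_K$ are disjoint, and every neighbor of $D_K$ outside it lies in $Z$.

By Lemma 1(a), $K\setminus Z$ is therefore $(k/2)$-inseparable in $G[D_K]$. It is also a disjoint union of sets inducing $(k/2)$-connected subgraphs. Lemma 14 gives a $(k/2)$-connected minor of $G[D_K]$ with $n\ge|K|/2$ vertices.

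By (F2), this minor has $r\ge ck/h^2$ disjoint connected dominating sets, and $r\ge2$ by the choice of $C$. Take the $\lfloor r/2\rfloor$ smallest of them as hubs. Together they cover at most $n/2$ vertices, and each is adjacent to all uncovered vertices. Hence $\Gamma(G[D_K])\ge rn^2/12$. Summing over $\mathcal K'$ and adjusting constants,
$$\Gamma(G)\ge\frac{ckS}{h^3}=\frac{c\Psi_j}{h^3}\ge\frac{c\,\Phi(G)}{11h^5}.\qquad∎$$

Theorem 6 follows from Lemmas 13 and 15. ∎
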